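\documentclass[12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\obs}{\mathcal{O}}
\newcommand{\trial}{\mathcal{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\var}{var}

\title{A short proof of posterior contraction\\ for target trial emulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A posterior for the average treatment effect can be built by imputing a hypothetical randomized trial from inverse probability weighted P\'olya urns. Yiu, Fong, Walker and Holmes showed that this posterior contracts at rate $1/\sqrt{n}$. We prove their theorem, under the same assumptions, by applying Chebyshev's inequality to one sum in which the data and the posterior draw are both random. The argument needs no limit theorem, no Dirichlet moment formula and no control of a random denominator, and it covers both of their effective sample sizes at once. It also gives an explicit bound at every sample size. We illustrate the method on quantiles, and include short direct proofs of their identification and predictive coherence theorems.
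\end{abstract}

\section{Introduction}

We study the frequentist accuracy of a predictive method for causal inference. An observational study supplies records $Z_i=(Y_i,T_i,X_i)$ $(i=1,\ldots,n)$ of a real outcome, a binary treatment and pre-treatment covariates. \citet{Yiu22} use these records to impute a population-scale randomized trial, and read off the treatment effect from the imputed trial. Their principal guarantee, Theorem 3 of that paper, says that when the imputation uses inverse probability weights, the resulting posterior contracts to the true average treatment effect at rate $1/\sqrt n$. Our purpose is to give a simpler proof of that theorem.

The original proof finds the asymptotic behaviour of the posterior mean, the posterior variance and each of two effective sample sizes. All of this can be bypassed. A posterior draw of the mean outcome in one arm is a ratio $\sum_iG_iY_i/\sum_iG_i$ with gamma weights $G_i$. It exceeds the true mean $\mu$ by $d$ or more exactly when
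\[
H=\sum_{i=1}^nG_i(Y_i-\mu-d)\ge0.
\]
The common scale of the gamma weights is ours to choose, and we choose it so that the conditional mean of $G_i$ is the inverse probability weight of unit $i$. Then $H$ has mean exactly $-nd$ and variance $O(n)$, and Chebyshev's inequality finishes the proof.

The other two theorems of \citet{Yiu22} set up the framework. We prove these as well, by the chain rule and by a telescoping identity, and keep the original theorem numbers. Those two proofs streamline standard calculations; the new argument is the one for Theorem \ref{thm:contract}.

\subsection{Related work}

The posterior in question is a martingale posterior \citep{Fong23} and a weighted form of the Bayesian bootstrap \citep{Rubin81}. The only earlier proof of its contraction that we know is that of \citet{Yiu22}. \citet{Thomas26} obtain asymptotic results for a different inverse probability weighted posterior, based on a weighted likelihood. \citet{Belomestny23} give sharp deviation bounds for Dirichlet averages of bounded values, with the Dirichlet parameters held fixed.

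The ingredients of our proof are classical. Replacing a ratio by the sign of a linear expression is the device of \citet{Fieller54}, and locating an estimator through the sign of a monotone estimating equation goes back at least to \citet{Huber64}. \citet{Owen25} uses both ideas for self-normalized importance sampling. For Dirichlet means, the reduction to the sign of a gamma functional is due to \citet{Hannum81}; it also appears in the analysis of bandit algorithms \citep{Riou20}. Gamma weights are common in weighted bootstrap theory \citep[e.g.][]{Nie22,Das25}. What we add is the observation that, at a suitable data-dependent scale, one elementary bound handles the sampling error, the posterior spread and the effective sample size together.

Section \ref{sec:frame} gives the causal assumptions. Section \ref{sec:pred} defines the posterior, states the contraction theorem and compares the two proofs. Section \ref{sec:ill} treats quantiles, and the proofs of the theorems are in Appendix \ref{sec:proofs}. The contraction theorem can be read from \S\ref{sec:setup}, \S\ref{sec:marg}, \S\ref{sec:pfprop} and \S\ref{sec:pfmain} alone.

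\section{Causal framework}\label{sec:frame}

\subsection{Set-up}\label{sec:setup}

The framework of \citet{Yiu22}, which builds on \citet{Dawid21}, has a non-stochastic regime indicator $F_T$, equal to $\obs$ in the observational study and $\trial$ in the target trial. Write $P_r$ and $E_r$ for probability and expectation in regime $r$, and put $\pi_t(x)=P_\obs(T=t\mid X=x)$ for $t=0,1$. As in their paper, $X$ is discrete, although the proof of Theorem \ref{thm:contract} makes no use of this.

\begin{assumption}[Positivity]\label{ass:pos}
For $t=0,1$, $P_\trial(T=t)>0$, and $\pi_t(X)>0$ almost surely.
\end{assumption}

\begin{assumption}[Randomization]\label{ass:rand}
$T\indep X$ under $P_\trial$.
\end{assumption}

\begin{assumption}[Modularity]\label{ass:mod}
The two regimes share the law of $X$ and the conditional law of $Y$ given $(T,X)$.
\end{assumption}

Let $Q_t$ be the law of the outcome in arm $t$ of the trial, and write $Q_t(f)=E_\trial[f(Y)\mid T=t]$. We denote its mean and variance by $\mu_t$ and $\sigma_t^2$. The average treatment effect is $\theta_0=\mu_1-\mu_0$.

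\subsection{The natural treatment assignment}

Some estimands involve the treatment $A$ that a unit would take without intervention, denoted $T^{\obs}$ by \citet{Yiu22}. By definition $T=A$ in regime $\obs$. Their Assumptions 4--6 consist of Assumption \ref{ass:mod} and the following.

\begin{assumption}[Natural assignment]\label{ass:nat}
(i) $T\indep(A,X)$ under $P_\trial$. (ii) $Y\indep A\mid T,X$ under $P_\trial$. (iii) The two regimes share the conditional law of $A$ given $X$.
\end{assumption}

\begin{theorem}[Extended g-formula]\label{thm:fact}
Put $q_\obs(t\mid a)=1(t=a)$ and $q_\trial(t\mid a)=P_\trial(T=t)$. Under Assumptions \ref{ass:pos}, \ref{ass:mod} and \ref{ass:nat}, in each regime $r$,
\begin{multline}\label{eq:fact}
P_r(X=x,A=a,T=t,Y\in B)\\
=P_\obs(X=x)\,P_\obs(A=a\mid X=x)\,q_r(t\mid a)\,P_\obs(Y\in B\mid T=t,X=x).
\end{multline}
\end{theorem}

Equation \eqref{eq:fact} is the factorization with respect to the augmented graph with edges $X\to A\dashrightarrow T\to Y$, $X\to Y$ and $F_T\to T$, where the dashed edge is absent in the trial. The case $r=\trial$ is the identification formula, a version of the g-formula of \citet{Robins86}. The chain rule proof is the usual one for formulas of this kind \citep[cf.][]{DawidDidelez10}.

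\section{Predictive causal inference}\label{sec:pred}

\subsection{Predictive specification}

With the observational data held fixed, trial units $Z_k=(X_k,A_k,T_k,Y_k)$ are imputed for $k>n$. Given $\GG_k=\sigma(Z_{n+1:k})$, with $\GG_n$ trivial, the next unit is drawn from a predictive of the form
\begin{equation}\label{eq:pred}
P_k(X=x,A=a,T=t,Y\in B)=\tfrac12\,u_k(x)\,v_k(a\mid x)\,w_k(B\mid t,x),
\end{equation}
where $u_k$, $v_k$ and $w_k$ predict the covariates, the natural assignment and the outcome. The next condition is Assumption 12 of \citet{Yiu22}.

\begin{assumption}[Factorwise updates]\label{ass:upd}
For $k>n$, the factors $u_k$, $v_k$ and $w_k$ are measurable functions of $X_{n+1:k}$, $(X,A)_{n+1:k}$ and $(X,T,Y)_{n+1:k}$ respectively. At each value of their arguments, almost surely,
\[
E[u_k\mid\GG_{k-1}]=u_{k-1},\quad E[v_k\mid\GG_{k-1},X_k]=v_{k-1},\quad E[w_k\mid\GG_{k-1},X_k,T_k]=w_{k-1}.
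\]
\end{assumption}

\begin{theorem}[Predictive coherence]\label{thm:cid}
Under Assumption \ref{ass:upd}, the imputed units are conditionally identically distributed in the sense of \citet{Berti04}: for $j>k\ge n$, the law of $Z_j$ given $\GG_k$ is $P_k$.
\end{theorem}

\subsection{Marginal prediction with inverse probability weighting}\label{sec:marg}

From now on, $Z^{(n)}=(Z_1,\ldots,Z_n)$ is an i.i.d.\ sample from $P_\obs$ and the propensity score is known. The inverse probability weights, their total and the H\'ajek weights for arm $t$ are
\[
W_{ti}=\frac{1(T_i=t)}{\pi_t(X_i)},\qquad S_t=\sum_{i=1}^nW_{ti},\qquad\lambda_{ti}=\frac{W_{ti}}{S_t}.
\]
\citet{Yiu22} impute this arm from a P\'olya urn that starts with mass $\tilde n_t\lambda_{ti}$ on $Y_i$. The effective sample size is either
\begin{equation}\label{eq:ess}
\tilde n_t=\sum_{i=1}^n1(T_i=t)\qquad\text{or}\qquad\tilde n_t=\frac1{\sum_i\lambda_{ti}^2}=\frac{S_t^2}{\sum_iW_{ti}^2}.
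\end{equation}
The posterior $\Pi(\cdot\mid Z^{(n)})$ in their theorem is the conditional law of
\[
\theta_\infty=\mu_{1,\infty}-\mu_{0,\infty},\qquad\mu_{t,\infty}=\sum_{i=1}^n\omega_{ti}Y_i,\qquad(\omega_{t1},\ldots,\omega_{tn})\sim\mathrm{Dir}(\tilde n_t\lambda_{t1},\ldots,\tilde n_t\lambda_{tn}).
\]
Recall that $\mathrm{Dir}(\alpha_1,\ldots,\alpha_n)$ is by definition the law of $(G_i/\sum_jG_j)_{i\le n}$ for independent gamma variables $G_i$ with shapes $\alpha_i$, shape zero meaning $G_i=0$ \citep{Ferguson73}. Their common scale $b>0$ cancels in the ratio. At scale $b$, the variable $G_i$ has mean $\alpha_ib$ and variance $\alpha_ib^2$.

If arm $t$ is empty, so that $S_t=0$, then $\mu_{t,\infty}$ may be defined arbitrarily. We write $\Pr$, $E$ and $\var$ for the joint law of the data and the posterior draw.

\begin{proposition}[Probability of the wrong sign]\label{prop:sign}
Let Assumptions \ref{ass:pos}--\ref{ass:mod} hold, with $\pi_t(X)\ge\varepsilon>0$ almost surely. If $Q_t(f^2)<\infty$ and $Q_t(f)<0$, then for either choice in \eqref{eq:ess},
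\[
\Pr\Big(S_t=0\ \text{ or }\ \sum_{i=1}^n\omega_{ti}f(Y_i)\ge0\Big)\le\frac{2\,Q_t(f^2)}{n\varepsilon\,Q_t(f)^2}.
\]
\end{proposition}

Taking $f$ to be linear gives the main result.

\begin{theorem}[Posterior contraction]\label{thm:contract}
Let Assumptions \ref{ass:pos}--\ref{ass:mod} hold, with $\pi_t(X)\ge\varepsilon>0$ almost surely and $\sigma_t^2<\infty$ for $t=0,1$. For either choice in \eqref{eq:ess}, every $n\ge1$ and every $M>0$,
\begin{equation}\label{eq:main}
E\Big[\Pi\big(|\theta_\infty-\theta_0|\ge M/\sqrt n\mid Z^{(n)}\big)\Big]\le\frac{16(\sigma_0^2+\sigma_1^2)}{\varepsilon M^2}+\frac8{\varepsilon n}.
\end{equation}
In particular, $\Pi(|\theta_\infty-\theta_0|\ge M_n/\sqrt n\mid Z^{(n)})\to0$ in $P_\obs$-probability whenever $M_n\to\infty$.
\end{theorem}

The last sentence is Theorem 3 of \citet{Yiu22}. The bound \eqref{eq:main} shows in addition that the convergence is uniform over all models with a common $\varepsilon$ and a common bound on the two variances.

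\subsection{Comparison with the original proof}

Appendix A.4 of \citet{Yiu22} has four stages. It controls the posterior mean with the central limit theorem, the law of large numbers and Slutsky's lemma. It quotes a formula for the variance of a Dirichlet mean and finds the limit of the weighted sample variance in that formula. It finds the limit of $\tilde n_t/n$ separately for each choice in \eqref{eq:ess}. Finally, it converts these moment statements into contraction through Lemma 8.2 of \citet{Ghosal17}.

One could replace each limit theorem there by a moment inequality, but the numerator, the random denominator and the posterior spread would still need separate tail bounds. Our proof removes those stages. Only a sign matters, so the denominator drops out, and neither the mean nor the variance of $\theta_\infty$ is computed. We never need to show that $S_t$ or $\tilde n_t$ grows with $n$. The effective sample size enters only through the inequality $\tilde n_t\ge\varepsilon S_t$, which holds sample by sample, so any other choice satisfying it is covered too.

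\section{Illustration}\label{sec:ill}

Since posterior moments play no part, the argument also applies to functionals for which they have no convenient form.

\begin{example}[Quantiles]\upshape
Let Assumptions \ref{ass:pos}--\ref{ass:mod} hold with $\pi_t(X)\ge\varepsilon$, and fix $0<\tau<1$. Suppose that the $\tau$-quantile $\xi_t$ of $Q_t$ satisfies
\[
Q_t(Y\le\xi_t-d)\le\tau-cd,\qquad Q_t(Y\le\xi_t+d)\ge\tau+cd
\]
for some $c,d>0$. This holds for all small $d$ if $Q_t$ has density at least $c$ near $\xi_t$. A posterior draw of the quantile is $\xi_{t,\infty}=\inf\{y:\sum_i\omega_{ti}1(Y_i\le y)\ge\tau\}$, defined arbitrarily if $S_t=0$. If $S_t>0$ and $|\xi_{t,\infty}-\xi_t|>d$, then $\sum_i\omega_{ti}f(Y_i)\ge0$ for one of
\[
f(y)=\tau-1(y\le\xi_t+d),\qquad f(y)=1(y\le\xi_t-d)-\tau.
\]
Both functions have $|f|\le1$ and $Q_t(f)\le-cd$. Proposition \ref{prop:sign} gives
\[
\Pr(|\xi_{t,\infty}-\xi_t|>d)\le\frac4{n\varepsilon c^2d^2}.
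\]
Under the density condition in both arms, the posterior for the quantile treatment effect $\xi_1-\xi_0$ therefore contracts at rate $1/\sqrt n$, with no moment assumption on the outcome.
\end{example}

\section{Discussion}

Contraction of the weighted urn posterior rests on two properties of the inverse probability weights: they turn observational expectations into trial expectations, and they are at most $1/\varepsilon$. The second property bounds the sampling variance and the posterior variance of $H$ by the same quantity, which accounts for the factor 2 in Proposition \ref{prop:sign}.

We have not optimized the constants. Like the original theorem, the result assumes a known propensity score and concerns only the rate. It does not assert that credible intervals have their nominal coverage.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:fact}}

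\begin{proof}
Expand $P_r$ by the chain rule in the order $X,A,T,Y$. The first two factors do not depend on $r$, by Assumptions \ref{ass:mod} and \ref{ass:nat}(iii). The third is $q_r(t\mid a)$, because $T=A$ in regime $\obs$ and by Assumption \ref{ass:nat}(i) in regime $\trial$. In the fourth we may drop $A$ from the conditioning, because $T=A$ in regime $\obs$ and by Assumption \ref{ass:nat}(ii) in regime $\trial$. By Assumption \ref{ass:mod}, what remains is $P_\obs(Y\in B\mid T=t,X=x)$, which is well defined by positivity. If a conditioning event is null, an earlier factor is zero and both sides of \eqref{eq:fact} vanish.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cid}}

\begin{proof}
Fix $(x,a,t,B)$. The increment $u_kv_kw_k-u_{k-1}v_{k-1}w_{k-1}$ equals
\[
(u_k-u_{k-1})v_{k-1}w_{k-1}+u_k(v_k-v_{k-1})w_{k-1}+u_kv_k(w_k-w_{k-1}).
\]
By Assumption \ref{ass:upd}, the three terms have mean zero given $\GG_{k-1}$, $(\GG_{k-1},X_k)$ and $(\GG_{k-1},X_k,T_k,A_k)$ respectively. The extra conditioning on $A_k$ is harmless, since neither $w_k$ nor the conditional law of $Y_k$ in \eqref{eq:pred} involves $A_k$. Summing over the countably many $(x,a,t)$ shows that $P_k(C)$ is a martingale for every measurable set $C$. Hence, for $j>k$, the probability that $Z_j\in C$ given $\GG_k$ is $E[P_{j-1}(C)\mid\GG_k]=P_k(C)$.
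\end{proof}

\subsection{Proof of Proposition \ref{prop:sign}}\label{sec:pfprop}

\begin{proof}
Fix $t$ and drop it from the subscripts. For any $Q$-integrable $g$, conditioning on $X_i$ gives
\begin{equation}\label{eq:ipw}
E[W_ig(Y_i)]=E_\obs\big[E_\obs[g(Y)\mid T=t,X]\big]=E_\trial\big[E_\trial[g(Y)\mid T=t,X]\big]=Q(g),
\end{equation}
where the last two steps are modularity and randomization. Since $\varepsilon W_i\le1(T_i=t)$, we have $\varepsilon S\le\sum_i1(T_i=t)$ and $\varepsilon\sum_iW_i^2\le S$. So for both choices in \eqref{eq:ess},
\[
b:=S/\tilde n\le1/\varepsilon.
\]
If $S=0$, put $b=1$.

Given the data, let the $G_i$ be independent gamma variables with shapes $W_i/b$ and scale $b$. Then $G_i$ has conditional mean $W_i$ and conditional variance $bW_i\le W_i/\varepsilon$. If $S>0$ the shapes are $\tilde n\lambda_i$, so we may take $\omega_i=G_i/\sum_jG_j$. If $S=0$ every $G_i$ is zero. The event in the proposition is therefore $\{H\ge0\}$, where $H=\sum_iG_if(Y_i)$.

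By \eqref{eq:ipw}, $E[H]=nQ(f)<0$. The law of total variance, the bound $W_i^2\le W_i/\varepsilon$ and \eqref{eq:ipw} give
\[
\var(H)=E\Big[\sum_ibW_if(Y_i)^2\Big]+n\var\big(W_1f(Y_1)\big)\le\frac{2n}{\varepsilon}\,Q(f^2).
\]
The claim is now Chebyshev's inequality, $\Pr(H\ge0)\le\var(H)/(E[H])^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:contract}}\label{sec:pfmain}

\begin{proof}
Let $d=M/(2\sqrt n)$. If $|\theta_\infty-\theta_0|\ge2d$, then $s(\mu_{t,\infty}-\mu_t)\ge d$ for some arm $t$ and some sign $s=\pm1$. This implies the event of Proposition \ref{prop:sign} for $f(y)=s(y-\mu_t)-d$, which has $Q_t(f)=-d$ and $Q_t(f^2)=\sigma_t^2+d^2$. Adding the four bounds,
\[
\Pr\big(|\theta_\infty-\theta_0|\ge M/\sqrt n\big)\le\sum_{t=0}^1\frac{4(\sigma_t^2+d^2)}{n\varepsilon d^2}=\frac{16(\sigma_0^2+\sigma_1^2)}{\varepsilon M^2}+\frac8{\varepsilon n}.
\]
This is \eqref{eq:main}. With $M=M_n\to\infty$, the posterior probability tends to zero in mean, and hence in probability.
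\end{proof}

\end{document}
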